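\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\title[Additive information functionals]{Additive information functionals: lifting, a L\'evy--Khintchine formula, and Lyapunov functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that entropy, Fisher information and nonlocal Fisher information are the three terms of a L\'evy--Khintchine formula. Consider a convex, lower semicontinuous functional on a class of smooth positive functions on $\R^d$ with power tails. Its lifting along the centre of mass is additive on tensor products if and only if it is a nonnegative multiple of the entropy plus the entropy dissipation of a L\'evy process with a logarithmic moment. We prove an analogous theorem on compact metric spaces. It extends the characterization of information costs by Pomatto, Strack and Tamuz to a continuum of states, with data processing in place of their continuity axiom. Within the Euclidean class, the fractional Fisher informations $i_s$, $0<s\le1$, are the only isotropic and scale-homogeneous functionals up to constant factors. Combinations of entropy and classical Fisher information are the only members of the class that are Lyapunov functionals for the Landau--Coulomb or the hard-sphere Boltzmann equation.
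\end{abstract}

\maketitle

\section{Introduction}

\subsection{Liftings and kinetic theory}
Guillen and Silvestre \cite{GS1} ruled out blow-up for the space-homogeneous Landau equation by proving that the Fisher information $i(f)=\int|\nabla f|^2/f$ does not increase. Imbert, Silvestre and Villani \cite{ISV} did the same for the Boltzmann equation. Both proofs double the variables and use a \emph{lifting} of $j=i$. This is a functional $J$ on probability densities on $\R^{2d}$ such that
\[
\text{(A)}\quad J(f\otimes f)=2j(f),\qquad\qquad
\text{(B)}\quad J(F)\ge 2j(\Pi F)\ \text{ for symmetric }F,
\]
where $\Pi F$ is the marginal of $F$. The entropy $h(f)=\int f\log f$ has a lifting too, and further examples were asked for in \cite{GS2}.

Merz and Zacher \cite{MZ} supplied a large family. Let $\Upsilon(r)=e^r-1-r$, and let $k$ be a jump kernel on a metric space with reference measure $\mu$. They showed that the \emph{nonlocal Fisher information}
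\begin{equation}\label{ik}
i_k(f)=\iint f(x)\,\Upsilon\big(\log f(y)-\log f(x)\big)\,k(x,\mathrm dy)\,\mu(\mathrm dx)
\end{equation}
can be lifted. For the functional $i_s$ belonging to $-(-\Delta)^s$, whose lifting goes back to Salem \cite{Sal}, they also proved a Blachman--Stam inequality and the limit $i_s\to i$ as $s\to1$. See \cite{DKZ,Erb,WZ} for the origin and other uses of \eqref{ik}.

Two questions arise. Is the list of examples now complete? And does it contain a new Lyapunov functional for the kinetic equations?

\subsection{Lifting along the centre of mass}
The first question needs care, because (A) and (B) alone say little. If $j$ is convex and homogeneous of degree one, then
\[
J(F)=\int j(F(\cdot,y))\dd y+\int j(F(x,\cdot))\dd x
\]
is a lifting whenever Jensen's inequality applies. For $j=i_k$ this is the lifting of \cite{MZ}, but the construction works equally well for $\int|\nabla f|$.

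The examples above have a further property. Instead of the sections of $F$ along the axes, take those on which the relative velocity is fixed and the centre of mass varies:
\[
J_\parallel(F)=\int_{\R^d} j\big(x\mapsto F(x,x+a)\big)\dd a .
\]
We call $J_\parallel$ the lifting along the centre of mass, although it need not satisfy (B). Write $\tau_ag=g(\cdot+a)$ and $\|f\|=\int|f|$. Entropy and all translation-invariant Fisher informations, local or nonlocal, satisfy the following polarized form of (A):
\begin{equation}\label{S}\tag{S}
J_\parallel(f\otimes g)=\int_{\R^d}j(f\,\tau_ag)\dd a=\|g\|\,j(f)+\|f\|\,j(g).
\end{equation}

The functional $J_\parallel$ occurs in both applications of liftings. In kinetic theory, the lifted collision flow only mixes the sections in $J_\parallel$. For $j=i$, this is the part of the lifted Fisher information that decreases for every collision kernel; see \cite[Sec.~5.1]{GS2}. In information theory, \eqref{S} says that two independent observations of a shift carry the sum of their informations. For convex $j$, homogeneous of degree one, it formally gives
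\[
j(X+Y)\le j\big(X/t\big)+j\big(Y/(1-t)\big),\qquad 0<t<1,
\]
for independent $X,Y$; compare \cite{Sta,Zam}. For $j=i_s$ this is the Blachman--Stam inequality of \cite{MZ}.

\subsection{Main results}
Our first main result, Theorem \ref{ThmLK}, solves the functional equation \eqref{S}. Let $j$ be a real-valued, convex and lower semicontinuous functional on the cone $\cD$ of smooth positive functions with power tails defined in Section \ref{Sec2}. Then \eqref{S} holds if and only if
\begin{equation}\label{LK}
j(f)=\kappa\int f\log f+\int\frac{\nabla f\cdot A\nabla f}{f}+\iint f\,\Upsilon(\log\tau_zf-\log f)\dd x\,\nu(\mathrm dz).
\end{equation}
Here $\kappa\ge0$, the matrix $A$ is symmetric and nonnegative, $\nu$ is a L\'evy measure with a logarithmic moment, and all three are unique. Thus entropy, Fisher information and nonlocal Fisher information correspond to killing, diffusion and jumps. We assume no differentiability, locality or integral representation of $j$. In particular, the function $\Upsilon$ is forced by \eqref{S}.

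The second result, Theorem \ref{ThmBD}, is the counterpart on a compact metric space, with \eqref{S} replaced by additivity for independent experiments. Up to a linear term, the convex additive functionals are the sums of an entropy, a Fisher information of the $\Gamma$-calculus \cite{BGL}, and a functional \eqref{ik}. Corollary \ref{CorCost} derives the last two terms from three axioms on experiments: data processing, additivity, and linearity under dilution.

Finally, we show that the $i_s$, $0<s\le1$, are the only isotropic scale-homogeneous functionals in \eqref{LK}, up to constant factors (Corollary \ref{CorFrac}). Theorem \ref{ThmKin} answers the second question within the class \eqref{LK}. If such a functional decreases along an equation that relaxes to Maxwellians, then it is $\kappa h+c\,i$. We make no claim about Lyapunov functionals that violate \eqref{S}.

The closest earlier result is due to Pomatto, Strack and Tamuz \cite{PST}. For finitely many states, they characterized sums of relative entropies by additivity, dilution and continuity; see also \cite{BZ}. Finite-state results without the dilution axiom are in \cite{Bal,FFHT,MPST}. Functional equations of sum form go back to \cite{CM}, see \cite{ESS}. Leibniz-type operator equations are studied in \cite{KM}. Chentsov's theorem \cite{Che} characterizes the Fisher metric among Riemannian metrics, and Fisher information is used as a cost on a continuum of states in \cite{HW}. We know of no earlier theorem in which the local and nonlocal terms arise together, or in which additivity is assumed only for shifts. Our main task is to construct a carr\'e du champ operator from $j$. Its splitting into diffusion and jumps follows the classical pattern of the Beurling--Deny and L\'evy--Khintchine formulas \cite{FOT,Sch}.

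Section \ref{Sec2} constructs the carr\'e du champ operator. Section \ref{Sec3} treats compact metric spaces and Section \ref{Sec4} proves \eqref{LK}. Section \ref{Sec5} contains the applications, and the appendix proves a lemma of Riesz type.

\section{The chain rule and the carr\'e du champ operator}\label{Sec2}

We treat two settings at once. In each of them $\cA$ is an algebra of bounded real functions on a space $M$, and $\cA_+=\{p\in\cA:\inf p>0\}$.
\begin{itemize}
\item[(I)] $M$ is a compact metric space. $\cA$ is a dense subalgebra of $C(M)$ with $\Phi\circ u\in\cA$ for all $u\in\cA$ and $\Phi\in C^\infty(\R)$. We put $\cD=\cA_+$.
\item[(II)] $M=\R^d$, and $\cA=C_b^\infty(\R^d)$ consists of the smooth functions that are bounded together with all derivatives. With $\jb x=(1+|x|^2)^{1/2}$, we put $\cD=\bigcup_{N>d}\jb x^{-N}\cA_+$.
\end{itemize}
Examples of (I) are all functions on a finite set, smooth functions on a compact manifold, and Lipschitz functions on any compact metric space. In both settings $\cA_+$ is closed under real powers. The cone $\cD$ is closed under sums, products and multiplication by $\cA_+$. In (II) it is also closed under translations and dilations.

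By a \emph{measure} on $M$ we mean a difference of two nonnegative Radon measures that integrate every $f\in\cD$. The following lemma is proved in the appendix.

\begin{lemma}\label{Riesz}
Every additive map $\Lambda:\cD\to[0,\infty)$ has the form $\Lambda(f)=\int f\dd m$ with a unique measure $m$, and $m\ge0$.
\end{lemma}

In particular, identities and inequalities between measures can be tested on $\cD$.

\begin{definition}
For $j:\cD\to\R$ put $\delta(f,g)=j(f)+j(g)-j(f+g)$. We say that $j$ satisfies the \textbf{chain rule} if $f\mapsto\delta(pf,qf)$ is additive on $\cD$ for all $p,q\in\cA_+$.
\end{definition}

We first split off the entropy.

\begin{lemma}\label{LemEnt}
Let $j:\cD\to\R$ be convex and satisfy the chain rule. Then there is a unique measure $\kappa$ such that
\[
j_0(f)=j(f)-\int f\log f\dd\kappa
\]
is homogeneous of degree one, and $\kappa\ge0$. The functional $j_0$ satisfies the chain rule, and $p\mapsto j_0(pf)$ is convex on $\cA_+$ for every $f\in\cD$.
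\end{lemma}

\begin{proof}
For integers $n\ge2$, the map $f\mapsto j(nf)-nj(f)=-\sum_{m<n}\delta(mf,f)$ is additive. Hence $\Lambda_t(f)=j(tf)/t-j(f)$ is additive in $f$ for rational $t>0$. Since $j$ is continuous along rays, $\Lambda_t$ is additive and homogeneous for all $t>0$. It follows that $\Lambda_{ts}=\Lambda_t+\Lambda_s$, and so
\[
j(tf)=tj(f)+t\log t\,\Lambda_e(f).
\]
Convexity in $t$ gives $\Lambda_e\ge0$. By Lemma \ref{Riesz}, $\Lambda_e(f)=\int f\dd\kappa$ with $\kappa\ge0$. This is the only measure for which $j_0$ is homogeneous. Note that $f|\log f|$ is dominated by an element of $\cD$. The entropy satisfies the chain rule, and therefore so does $j_0$.

Let $\delta_0$ be associated with $j_0$, and fix $p,q\in\cA_+$. For $0<t<1$, the inequality $j((p+q)f)\le t\,j(pf/t)+(1-t)\,j(qf/(1-t))$ reads
\[
\delta_0(pf,qf)+\int f\,d_t\dd\kappa\ge0,\qquad
d_t=p\log\frac{p}{t(p+q)}+q\log\frac{q}{(1-t)(p+q)}.
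\]
By Lemma \ref{Riesz}, $\delta_0(pf,qf)=\int f\dd m$ for a measure $m$ with $m\ge-d_t\kappa$ for every $t$. Given $x\in M$, the continuous function $d_t$ with $t=p(x)/(p(x)+q(x))$ vanishes at $x$. Thus, for every $\varepsilon>0$, we have $m\ge-\varepsilon\kappa$ in a neighbourhood of each point. Hence $m\ge0$. So $p\mapsto j_0(pf)$ is subadditive and homogeneous, and therefore convex.
\end{proof}

\begin{proposition}\label{PropGamma}
In the situation of Lemma \ref{LemEnt}, the derivative
\[
\ell_f(u)=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}j_0\big((1+tu)f\big)
\]
exists for all $f\in\cD$ and $u\in\cA$, and is linear in $u$. There are measures $B(p)\ge0$, and a symmetric bilinear measure-valued map $\Gamma$ on $\cA$, such that for $p,q\in\cA_+$ and $f\in\cD$,
\begin{align}
j_0(pf)&=\ell_f(p)+\int f\dd B(p),\label{Breg}\\
B(pq)&=pB(q)+qB(p)+2\Gamma(p,q).\label{Leib}
\end{align}
Moreover, $\Gamma(1,\cdot)=0$, $\Gamma(u,u)\ge0$, and
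\begin{gather}
w\,\Gamma(u,v)+\Gamma(uv,w)\quad\text{is symmetric in }u,v,w\in\cA,\label{Cocycle}\\
\Gamma(u,u)\le B(1+u)+B(1-u)\quad\text{if }\sup|u|<1.\label{Upper}
\end{gather}
\end{proposition}

\begin{proof}
By convexity, the one-sided derivative $\ell_f(u)$ at $t=0+$ exists and is sublinear in $u$. Put $\sigma=\ell_f(u)+\ell_f(-u)$, $p=1+tu$ and $q=1-tu$. The chain rule, applied to $pf+qf=2f$, gives
\[
j_0(p^2f)+j_0(q^2f)+2j_0(pqf)-4j_0(f)=4\big(j_0(pf)+j_0(qf)-2j_0(f)\big).
\]
The convex function $r\mapsto j_0(rf)$ is Lipschitz near $1$ in the span of $1,u,u^2$. Dividing by $t$ and letting $t\downarrow0$, we obtain $2\sigma=4\sigma$. Thus $\sigma=0$. The derivative is therefore two-sided, and $\ell_f$ is linear.

Next,
\[
j_0(pf)-\ell_f(p)=\lim_{t\downarrow0}t^{-1}\delta_0(tpf,f)
\]
is nonnegative and additive in $f$. Lemma \ref{Riesz} yields \eqref{Breg}, with $B(1)=0$ and $B(cp)=cB(p)$ for $c>0$. Since $\ell_f$ is linear,
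\[
\delta_0(pf,qf)=\int f\dd\big(B(p)+B(q)-B(p+q)\big).
\]
Replacing $f$ by $rf$, with $r\in\cA_+$, has the same effect as replacing $(p,q)$ by $(rp,rq)$. Hence
\[
B(rp)+B(rq)-B(r(p+q))=r\big(B(p)+B(q)-B(p+q)\big).
\]
This says that the symmetric map $\Gamma$ defined by \eqref{Leib} is additive in each argument. It is also positively homogeneous, so it extends to a bilinear map on $\cA=\cA_+-\cA_+$. Clearly $\Gamma(1,\cdot)=0$. Two applications of \eqref{Leib} give
\[
B(pqr)=qrB(p)+prB(q)+pqB(r)+2\big(r\Gamma(p,q)+\Gamma(pq,r)\big),
\]
which proves \eqref{Cocycle}.

Finally, \eqref{Leib} with $p=1+tu$ and $q=1-tu$ becomes
\[
2t^2\Gamma(u,u)=pB(q)+qB(p)-B(1-t^2u^2).
\]
For $t=1$ this implies \eqref{Upper}. By \eqref{Breg}, $\int f\dd B(1-t^2u^2)=o(t^2)$ as $t\to0$. Therefore $\Gamma(u,u)\ge0$.
\end{proof}

The next lemma recovers $B$ from $\Gamma$.

\begin{lemma}\label{LemUnique}
Suppose that measures $\tilde B(p)\ge0$, $p\in\cA_+$, satisfy \eqref{Leib} with the same $\Gamma$. If $n\int f\dd\Gamma(p^{1/n},p^{-1/n})\to0$ as $n\to\infty$ for all $p\in\cA_+$ and $f\in\cD$, then $\tilde B=B$.
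\end{lemma}

\begin{proof}
The map $\beta(p)=(B(p)-\tilde B(p))/p$ satisfies $\beta(pq)=\beta(p)+\beta(q)$. By \eqref{Leib} for the pair $r,1/r$, both $B(r)/r$ and $\tilde B(r)/r$ lie between $0$ and $-2\Gamma(r,1/r)$. Hence $|\beta(p)|=n|\beta(p^{1/n})|\le-2n\,\Gamma(p^{1/n},p^{-1/n})$.
\end{proof}

To produce $\tilde B$ we shall use the function
\[
\phi(s,t)=s\,\Upsilon(\log t-\log s)=t-s-s\log(t/s),\qquad s,t>0.
\]
It is nonnegative, convex and homogeneous of degree one, and it satisfies
\begin{equation}\label{phi}
\phi(ss',tt')=s\,\phi(s',t')+s'\phi(s,t)+(t-s)(t'-s').
\end{equation}
This identity also underlies the proof of the Blachman--Stam inequality in \cite{MZ}.

\section{Additive functionals on metric spaces}\label{Sec3}

In this section we work in setting (I) and write $\partial u(x,y)=u(y)-u(x)$.

\begin{definition}
A \textbf{local carr\'e du champ} is a symmetric bilinear measure-valued map $\Gamma^c$ on $\cA$ with $\Gamma^c(u,u)\ge0$ and $\Gamma^c(uv,w)=u\Gamma^c(v,w)+v\Gamma^c(u,w)$. A \textbf{jump measure} is a nonnegative Radon measure $K$ on $\{(x,y)\in M\times M:x\ne y\}$ with $\int(\partial u)^2\dd K<\infty$ for all $u\in\cA$.
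\end{definition}

\begin{lemma}\label{LemBD}
For the map $\Gamma$ of Proposition \ref{PropGamma} there are a unique local carr\'e du champ $\Gamma^c$ and a unique jump measure $K$ such that
\begin{equation}\label{BD}
\Gamma(u,v)(\mathrm dx)=\Gamma^c(u,v)(\mathrm dx)+\frac12\int_{y\in M}\partial u\,\partial v\;K(\mathrm dx,\mathrm dy).
\end{equation}
\end{lemma}

\begin{proof}
Regard $\cA\otimes\cA$ as an algebra of functions on $M\times M$. Let $\cI$ be the ideal of those that vanish on the diagonal. For $F=\sum_ma_m\otimes u_m$ and $G=\sum_nb_n\otimes v_n$, define the measure
\[
[F,G]=\sum_{m,n}a_mb_n\,\Gamma(u_m,v_n).
\]
With respect to a dominating measure, the matrix $(\Gamma(u_m,u_n))$ has a nonnegative definite density. Hence $[F,F]\ge0$. By \eqref{Cocycle}, the expression $H(x,x)[F,G]+[FG,H]$ is symmetric in $F,G,H$. Consequently
\[
[FH,G]=[F,HG]\qquad\text{for }F,G\in\cI,\ H\in\cA\otimes\cA.
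\]

Let $F\in\cI$ and $H=p\otimes q$ with $p,q\in\cA_+$. Then $[FH,F]=[F\sqrt H,F\sqrt H]\ge0$. So $(p,q)\mapsto[F(p\otimes q),F](M)$ extends to a positive bilinear form on $C(M)\times C(M)$. Such a form is given by a nonnegative measure on $M\times M$; see \cite[Ch.~2]{BCR}. By polarization we obtain finite signed measures $\Theta_{F,G}$, for $F,G\in\cI$, with
\[
\int H\dd\Theta_{F,G}=[FH,G](M),\qquad\Theta_{F,F}\ge0,\qquad\Theta_{HF,G}=\Theta_{F,HG}=H\Theta_{F,G}.
\]
In particular,
\[
(\partial v)^2\,\Theta_{\partial u,\partial u}=(\partial u)^2\,\Theta_{\partial v,\partial v}.
\]
The open sets $\{\partial u\ne0\}$ cover the complement of the diagonal. The measures $2(\partial u)^{-2}\Theta_{\partial u,\partial u}$ on these sets therefore fit together to a jump measure $K$, and $\Theta_{\partial u,\partial u}=\frac12(\partial u)^2K$ off the diagonal.

Let $\Gamma^c(u,v)$ be the restriction of $\Theta_{\partial u,\partial v}$ to the diagonal, identified with $M$. It obeys the Leibniz rule because $\partial(uv)=u(x)\,\partial v+v(y)\,\partial u$. The first marginal of $\Theta_{\partial u,\partial v}$ is $[\partial u,\partial v]=\Gamma(u,v)$. This gives \eqref{BD}.

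For uniqueness, let $uv=0$. The Leibniz rule gives $u^2\Gamma^c(v,v)=0$, and hence $\int u^2\dd\Gamma(v,v)=\frac12\int u(x)^2v(y)^2\dd K$. These integrals determine $K$, and then \eqref{BD} determines $\Gamma^c$.
\end{proof}

\begin{theorem}\label{ThmBD}
In setting \textup{(I)}, the following are equivalent for $j:\cA_+\to\R$.
\begin{itemize}
\item[(i)] $j$ is convex, and
\begin{equation}\label{P}
\sum_{m,n}j(p_mq_n)=Q\sum_mj(p_m)+P\sum_nj(q_n)
\end{equation}
for all finite families $(p_m)$, $(q_n)$ in $\cA_+$ whose sums are constants $P$, $Q$.
\item[(ii)] There are a linear functional $\ell$ with $\ell(1)=0$, a measure $\kappa\ge0$, a local carr\'e du champ $\Gamma^c$ and a jump measure $K$ such that
\begin{equation}\label{RepBD}
\begin{split}
j(f)={}&\ell(f)+\int f\log f\dd\kappa+\int\frac{\mathrm d\Gamma^c(f,f)}{f}\\
&+\iint f(x)\,\Upsilon\big(\log f(y)-\log f(x)\big)\,K(\mathrm dx,\mathrm dy).
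\end{split}
\end{equation}
\end{itemize}
The quadruple $(\ell,\kappa,\Gamma^c,K)$ is determined by $j$.
\end{theorem}

\begin{proof}
Given $\Gamma^c$ and $K$, put
\[
\tilde B(p)(\mathrm dx)=\frac{\Gamma^c(p,p)(\mathrm dx)}{p(x)}+\int_{y\in M}\phi(p(x),p(y))\,K(\mathrm dx,\mathrm dy).
\]
This is a finite measure, since $\phi(p(x),p(y))\le C_p(\partial p)^2$. By the Leibniz rule and \eqref{phi}, it satisfies \eqref{Leib} with $\Gamma$ given by \eqref{BD}.

Assume (ii). Summing \eqref{Leib} over $m,n$ and using $\Gamma(P,Q)=0$, we get \eqref{P} for $p\mapsto\tilde B(p)(M)$. The first two terms of \eqref{RepBD} clearly satisfy \eqref{P}. Convexity follows from that of $t\log t$ and $\phi$, and from the Cauchy--Schwarz inequality for $\Gamma^c$.

Assume (i). Fix $q_1,q_2\in\cA_+$ with $q_1+q_2=1$, and let $E(f)=\delta(q_1f,q_2f)$. By \eqref{P},
\[
\sum_mE(p_m)=P\big(j(q_1)+j(q_2)\big).
\]
For large $P$, compare the families $(f,g,P-f-g)$ and $(f+g,P-f-g)$. This shows that $E$ is additive. The choice $q_1=p/(p+q)$, with $f$ replaced by $(p+q)f$, now gives the chain rule.

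We may thus apply Lemma \ref{LemEnt}, Proposition \ref{PropGamma} and Lemma \ref{LemBD}. The Leibniz rule gives
\[
\Gamma^c(p^{1/n},p^{-1/n})=-\frac{\Gamma^c(p,p)}{n^2p^2},
\]
and we have $|\partial p^{1/n}\,\partial p^{-1/n}|\le C_p(\partial p)^2/n^2$. Hence $B=\tilde B$ by Lemma \ref{LemUnique}. Now \eqref{Breg} with $f=1$ is \eqref{RepBD} with $\ell=\ell_1$. Finally $\ell(1)=j(1)=0$, because \eqref{P} gives $j(1)=2j(1)$.

For uniqueness, let $j$ be given by \eqref{RepBD}. Then $\kappa$ is the measure of Lemma \ref{LemEnt}. By \eqref{Leib} for $\tilde B$, the difference $j_0(pf)-\int f\dd\tilde B(p)$ is linear in $p$. Since $\int f\dd\tilde B(1+tu)=O(t^2)$, this difference is $\ell_f(p)$. So $\ell=\ell_1$ and $\tilde B=B$. Thus $j$ determines $\Gamma$, and Lemma \ref{LemBD} applies.
\end{proof}

\begin{remark}
After disintegration of $K$, the last term of \eqref{RepBD} is \eqref{ik}. Condition (i) is preserved under pointwise limits. Hence every finite pointwise limit on $\cA_+$ of nonlocal Fisher informations is the sum of a local and a nonlocal Fisher information. Indeed, $\kappa=0$ by homogeneity, and $\ell=0$ because the limit is minimal at $f=1$.
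\end{remark}

An \emph{experiment} is a finite family $\mathbf p=(p_m)$ in $\cA_+$ with sum $1$. Here $p_m(x)$ is the probability of the outcome $m$ in the state $x$. In the next result, $J$ is not assumed to be a sum over the outcomes.

\begin{corollary}\label{CorCost}
Let $J$ be a real function on experiments with the following properties.
\begin{itemize}
\item[(a)] Data processing: $J(\mathbf q)\le J(\mathbf p)$ if $q_n=\sum_mT_{nm}p_m$ with $T_{nm}\ge0$ and $\sum_nT_{nm}=1$.
\item[(b)] Additivity: $J((p_mq_n)_{m,n})=J(\mathbf p)+J(\mathbf q)$.
\item[(c)] Dilution: $J((1-t,t\mathbf p))=tJ(\mathbf p)$ for $0<t<1$.
\end{itemize}
Then $J(\mathbf p)=\sum_mj(p_m)$, where $j$ is given by \eqref{RepBD} with $\ell=0$ and $\kappa=0$. Conversely, every such $J$ satisfies \textup{(a)--(c)}.
\end{corollary}

\begin{proof}
The converse is immediate from Theorem \ref{ThmBD} and the subadditivity of $j$.

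Consider the algebra of formal linear combinations of symbols $[p]$, $p\in\cA_+$, subject to $[cp]=c[p]$ for $c>0$ and $[p][q]=[pq]$. The elements $x=\sum_m[p_m]$ coming from experiments form a convex set $\mathcal E$ that is closed under products. By (a), $J(\mathbf p)$ depends only on $x$.

Write $x\succeq y$ if $x-y$ is a sum of elements $[p]+[q]-[p+q]$. This order is preserved under multiplication by elements with nonnegative coefficients, and $x\succeq1$ on $\mathcal E$.

On $\mathcal E$, the relation $x\succeq y$ implies $J(x)\ge J(y)$. This is Blackwell's argument \cite{Bla}. Suppose that $y=\sum[q_n]$ is not obtained from $x=\sum[p_m]$ as in (a). Then separation gives linear functionals $\lambda_n$ with $\sum_n\lambda_n(q_n)>\sum_m\psi(p_m)$, where $\psi=\max_n\lambda_n$. But $\psi$ is sublinear, so $x\succeq y$ forces $\sum_m\psi(p_m)\ge\sum_n\psi(q_n)$. This is a contradiction.

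Now let $x,y\in\mathcal E$, $0<s<1$, $z=sx+(1-s)y$ and $0<\varepsilon<\frac12$. Put
\begin{align*}
w&=\big(1+\varepsilon s(x-1)\big)\big(1+\varepsilon(1-s)(y-1)\big)\\
&=1+\varepsilon(z-1)+\varepsilon^2s(1-s)(x-1)(y-1).
\end{align*}
Since $-(y-1)\preceq(x-1)(y-1)\preceq xy-1$, we have
\[
1+\varepsilon(1-\varepsilon)(z-1)\preceq w\preceq\big(1+\varepsilon(z-1)\big)\big(1+\varepsilon^2(xy-1)\big).
\]
By (b) and (c), it follows that
\[
(1-\varepsilon)J(z)\le sJ(x)+(1-s)J(y)\le J(z)+\varepsilon J(xy).
\]
Thus $J$ is affine on $\mathcal E$. The affine hull of $\mathcal E$ does not contain $0$, so $J$ extends to a linear functional on the whole algebra.

The functional $j(p)=J([p])$ is homogeneous. It is subadditive, as one sees by comparing $(p,q,1-p-q)$ with $(p+q,1-p-q)$ for small $p,q$. It satisfies \eqref{P} by (b). Theorem \ref{ThmBD} applies with $\kappa=0$, and $\ell$ does not contribute to $\sum_mj(p_m)$.
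\end{proof}

For finite $M$ we have $\Gamma^c=0$, and the corollary gives the formula of \cite{PST}.

\section{The L\'evy--Khintchine formula}\label{Sec4}

We now work in setting (II). We call $j:\cD\to\R$ \emph{lower semicontinuous} if $j(f)\le\liminf j(f_n)$ whenever $f,f_n\in\cD$, $f_n\to f$ pointwise, and all $f_n$ are dominated by one element of $\cD$. The entropy $h$ is continuous along such sequences. Condition \eqref{S} is understood to include the integrability of $a\mapsto j(f\tau_ag)$.

\begin{theorem}\label{ThmLK}
For $j:\cD\to\R$ the following are equivalent.
\begin{itemize}
\item[(i)] $j$ is convex and lower semicontinuous, and \eqref{S} holds for all $f,g\in\cD$.
\item[(ii)] $j$ is given by \eqref{LK}. Here $\kappa\ge0$ is a constant, $A$ is a symmetric nonnegative definite matrix, and $\nu\ge0$ is a Borel measure on $\R^d\setminus\{0\}$ with $\int\log(1+|z|^2)\,\nu(\mathrm dz)<\infty$.
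\end{itemize}
The triple $(\kappa,A,\nu)$ is determined by $j$.
\end{theorem}

Unlike \eqref{P}, condition \eqref{S} gives information only after averaging over all shifts. The following proposition removes the average.

\begin{proposition}\label{PropChain}
Assume \textup{(i)}. Then $j$ is translation invariant and satisfies the chain rule, and $j(2f)-2j(f)=c\|f\|$ with a constant $c$. For each $f\in\cD$, the map $p\mapsto j(pf)$ is continuous on $\cA_+$ for the Fr\'echet topology of $C_b^\infty$.
\end{proposition}

\begin{proof}
The left-hand side of \eqref{S} is unchanged when $g$ is translated, so $j$ is translation invariant. It also takes the same value at $(2f,g)$ and at $(f,2g)$. Hence $(j(2f)-2j(f))/\|f\|$ is a constant $c$. Together with convexity, this gives
\begin{equation}\label{lower}
\delta(f,g)\ge2j\Big(\frac{f+g}2\Big)-j(f+g)=-\frac c2\|f+g\|.
\end{equation}

The map $p\mapsto j(pf)$ is finite, convex and lower semicontinuous on the open convex subset $\cA_+$ of a Fr\'echet space. By Baire's theorem it is bounded above on some open set, and so it is continuous. For $g\in\cD$, the map $a\mapsto\tau_ag/g\in\cA_+$ is continuous. Therefore all integrands below depend continuously on the shifts.

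Subtracting instances of \eqref{S}, we obtain
\begin{equation}\label{Sdelta}
\int\delta(f_1\tau_ag,f_2\tau_ag)\dd a=\|g\|\,\delta(f_1,f_2),\qquad f_1,f_2,g\in\cD.
\end{equation}
Fix $f_1,f_2\in\cD$ and put $E(k)=\delta(f_1k,f_2k)$ for $k\in\cD$. We claim that $E$ is additive. For a probability density $g\in\cD$, consider
\[
w_{a,b}=\tau_ak\;\tau_bg\;\tau_{a+b}g=\tau_ak\cdot\tau_b(g\,\tau_ag)=\tau_bg\cdot\tau_a(k\,\tau_bg).
\]
By \eqref{lower}, $E(w_{a,b})\ge-\frac c2\|(f_1+f_2)w_{a,b}\|$, and this lower bound is integrable in $(a,b)$. We may therefore integrate $E(w_{a,b})$ in either order. In each order \eqref{Sdelta} evaluates the inner integral, and we find
\begin{equation}\label{swap}
\int\|g\,\tau_ag\|\,E(\tau_ak)\dd a=\int\|k\,\tau_bg\|\,E(\tau_bg)\dd b.
\end{equation}
Both integrals converge absolutely. The right-hand side is additive in $k$.

Now replace $g$ by $\varepsilon^{-d}g(\cdot/\varepsilon)$. As $\varepsilon\to0$, the probability densities $a\mapsto\|g\,\tau_ag\|$ concentrate at $0$, and tend to zero uniformly outside every neighbourhood of $0$. The function $a\mapsto E(\tau_ak)$ is continuous and integrable. So the left-hand side of \eqref{swap} tends to $E(k)$, which proves the claim.

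Finally, let $p,q\in\cA_+$ and $\|g\|=1$. By \eqref{Sdelta},
\[
\delta(pf,qf)=\int\delta\big((p\,\tau_ag)f,(q\,\tau_ag)f\big)\dd a.
\]
The functions $p\,\tau_ag$ and $q\,\tau_ag$ belong to $\cD$, so the integrand is additive in $f$ by the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLK}]
Assume (ii), and let $f\in\cD$. The function $|\log f-\log\tau_zf|$ is bounded both by $C|z|$ and by $C(1+\log\jb z)$. Hence
\[
D_z(f):=\int\phi(f,\tau_zf)=\int f(\log f-\log\tau_zf)\le C\log(1+|z|^2),
\]
and $j(f)$ is finite. By Fubini's theorem, $h$ and each $D_z$ satisfy \eqref{S}. So does the second term of \eqref{LK}, because $\int\nabla g=0$. Tonelli's theorem now gives \eqref{S} for $j$. All three terms are convex. The third is lower semicontinuous by Fatou's lemma. The second equals $4\|A^{1/2}\nabla\sqrt f\|_{L^2}^2$, which is lower semicontinuous as well.

Now assume (i). By Proposition \ref{PropChain}, the results of Section \ref{Sec2} apply, and $\kappa$ is a constant multiple of Lebesgue measure. The functional $j_0=j-\kappa h$ inherits from $j$ translation invariance, \eqref{S}, lower semicontinuity, and the continuity stated in Proposition \ref{PropChain}. In particular each $\ell_f$ is continuous on $\cA$, and $B$ and $\Gamma$ commute with translations.

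\emph{Step 1: $\Gamma(u,v)$ is a smooth function.} Fix $f\in\cD$. By \eqref{Upper} and \eqref{Breg}, the quantity $\int f\dd\Gamma(u,u)$ is bounded for $u$ near $0$ in $\cA$. By the Cauchy--Schwarz inequality, there is an $m$ such that
\[
\int f\dd|\Gamma(u,v)|\le C\|u\|_{C^m}\|v\|_{C^m}.
\]
We may thus differentiate $\tau_a\Gamma(u,v)=\Gamma(\tau_au,\tau_av)$ in $a$. This gives $\partial_i\Gamma(u,v)=\Gamma(\partial_iu,v)+\Gamma(u,\partial_iv)$ in the sense of distributions. So all derivatives of $\Gamma(u,v)$ are measures, and $\Gamma(u,v)$ is smooth. Put $\Gamma_0(u,v)=\Gamma(u,v)(0)$. Then $\Gamma(u,v)(x)=\Gamma_0(\tau_xu,\tau_xv)$.

\emph{Step 2: the form of $\Gamma_0$.} Let $X$ be the spectrum of the uniform closure of $\cA$. It is a compactification of $\R^d$ to which all $u\in\cA$ extend continuously. Let $\cI_0=\{u\in\cA:u(0)=0\}$. By \eqref{Cocycle},
\[
\Gamma_0(uw,v)=\Gamma_0(u,wv),\qquad u,v\in\cI_0,\ w\in\cA.
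\]
For $u\in\cI_0$ and $w\in\cA_+$, we get $\Gamma_0(uw,u)=\Gamma_0(u\sqrt w,u\sqrt w)\ge0$. So there is a finite measure $\theta_u\ge0$ on $X$ with $\Gamma_0(uw,u)=\int w\dd\theta_u$. For $u,v\in\cI_0$,
\[
v^2\theta_u=\theta_{uv}=u^2\theta_v.
\]
Take $v=1-\jb x^{-2}$, which is positive on $X\setminus\{0\}$, and define $\nu=2v^{-2}\theta_v$ on that set. Then $\theta_u=\frac12u^2\nu$ on $X\setminus\{0\}$ for every $u\in\cI_0$. The choices $u=x_i/\jb x$ show that $\int\min(1,|z|^2)\dd\nu<\infty$, where $|z|=\infty$ on $X\setminus\R^d$.

The map $u\mapsto\theta_u(\{0\})$ is a nonnegative quadratic form on $\cI_0$. It vanishes on products of two elements of $\cI_0$, and hence on sums of such products. Every $u\in\cI_0$ with $\nabla u(0)=0$ is such a sum. Indeed, write $u=\sum x_iu_i$ with smooth $u_i$ vanishing at $0$, and let $\chi\in C_c^\infty$ equal $1$ near $0$. Then $u=(1-\chi^2)u+\sum(\chi x_i)(\chi u_i)$. So the quadratic form depends only on $\nabla u(0)$. Hence there is a symmetric $A\ge0$ with
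\begin{equation}\label{Gamma0}
\Gamma_0(u,u)=\nabla u(0)\cdot A\nabla u(0)+\frac12\int_{X\setminus\{0\}}(u-u(0))^2\dd\nu,\qquad u\in\cA.
\end{equation}
Define
\begin{equation}\label{Btilde}
\tilde B(p)(x)=\frac{\nabla p\cdot A\nabla p}{p}(x)+\int_{X\setminus\{0\}}\phi\big(p(x),\tau_xp\big)\dd\nu .
\end{equation}
By \eqref{phi}, $\tilde B$ satisfies \eqref{Leib}. By \eqref{Gamma0}, $\Gamma(p^{1/n},p^{-1/n})=O(n^{-2})$ uniformly on $\R^d$. Lemma \ref{LemUnique} gives $B=\tilde B$.

\emph{Step 3: no mass at infinity.} Let $f,g\in\cD$, and apply \eqref{Breg} to $p=g+\varepsilon$. As $\varepsilon\downarrow0$ we have $j((g+\varepsilon)f)\to j(gf)$. Here the upper bound comes from convexity in $\varepsilon$, and the lower bound from lower semicontinuity. The same limit then holds for $j_0$.

Since $\phi$ is subadditive and $\phi(\varepsilon,\varepsilon)=0$, both terms of $\tilde B(g+\varepsilon)$ increase as $\varepsilon\downarrow0$. On $X\setminus\R^d$, the integrand in \eqref{Btilde} equals $\phi(g(x)+\varepsilon,\varepsilon)$, which tends to $\infty$. Monotone convergence shows that $\nu(X\setminus\R^d)=0$, and that
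\begin{equation}\label{Breg2}
j_0(gf)=\ell_f(g)+\int f\,\tilde B(g)\dd x,\qquad f,g\in\cD.
\end{equation}
Here $\tilde B(g)$ is defined by \eqref{Btilde}, with the integral taken over $\R^d\setminus\{0\}$. In particular $\tilde B(g)$ is finite almost everywhere. For $g=\jb x^{-d-1}$ this gives $\int_{|z|>1}\log|z|\dd\nu<\infty$.

\emph{Step 4: conclusion.} Let $\|g\|=1$ and $u_R=\int_{|a|\le R}\tau_ag\dd a-1$. Apply \eqref{Breg2} to $\tau_ag$ and integrate over $|a|\le R$. Since $\ell_f$ is continuous and $\ell_f(1)=j_0(f)$,
\begin{equation}\label{final}
\int_{|a|\le R}j_0(f\tau_ag)\dd a=j_0(f)+\ell_f(u_R)+\int_{|a|\le R}\int f\,\tau_a\tilde B(g)\dd x\dd a.
\end{equation}
We claim that $\ell_f(u_R)\to0$ as $R\to\infty$. We have $-1\le u_R\le0$ and $|\nabla u_R|\le\|\nabla g\|$, and $u_R\to0$ pointwise. So $\tilde B(1+tu_R)\le Ct^2$ for $|t|\le\frac12$, uniformly in $R$. Lower semicontinuity and \eqref{Breg} give
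\[
j_0(f)\le\liminf_{R\to\infty}j_0\big((1+tu_R)f\big)\le j_0(f)+\liminf_{R\to\infty}t\,\ell_f(u_R)+Ct^2\|f\|.
\]
This holds for both signs of $t$. Dividing by $|t|$ and letting $t\to0$ proves the claim.

Now let $R\to\infty$ in \eqref{final} and use \eqref{S}. We obtain
\[
j_0(f)+\|f\|\,j_0(g)=j_0(f)+\|f\|\int\tilde B(g)\dd x.
\]
Thus $j_0(g)=\int\tilde B(g)$, and by homogeneity this holds for all $g\in\cD$. This is \eqref{LK}.

For uniqueness, let $j$ be given by \eqref{LK}. Exactly as in the proof of Theorem \ref{ThmBD}, $j$ determines $\kappa$, and $B$ coincides with \eqref{Btilde}. Hence $j$ determines \eqref{Gamma0}, which determines $\nu$ and $A$.
\end{proof}

\begin{remark}
None of the three hypotheses in (i) can be dropped.
\begin{itemize}
\item The functional $-h$ fails only convexity.
\item For $z\ne0$, the functional $\int(\sqrt f-\sqrt{\tau_zf})^2$ fails only \eqref{S}.
\item Let $N(f)$ be the decay exponent of $f\in\cD$. Then $N(f)\|f\|$ is convex and satisfies \eqref{S}, but it is not lower semicontinuous. It plays the role of mass of $\nu$ at infinity.
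\end{itemize}
\end{remark}

\section{Fractional Fisher information and Lyapunov functionals}\label{Sec5}

For $0<s<1$, the fractional Fisher information $i_s$ is \eqref{LK} with $\kappa=0$, $A=0$, and $\nu$ a positive multiple of $|z|^{-d-2s}\mathrm dz$. We put $i_1=i$, and write $f_c=c^{-d}f(\cdot/c)$.

\begin{corollary}\label{CorFrac}
Let $j\not\equiv0$ satisfy condition \textup{(i)} of Theorem \ref{ThmLK}. Suppose that $j$ is invariant under $O(d)$, and that for some $s\in\R$ we have $j(f_c)=c^{-2s}j(f)$ for all $f\in\cD$ and $c>0$. Then $0<s\le1$, and $j$ is a positive multiple of $i_s$.
\end{corollary}

\begin{proof}
By \eqref{LK}, the functional $f\mapsto j(f_c)+\kappa d\log c\,\|f\|$ has the triple $(\kappa,c^{-2}A,\nu(c\,\cdot))$. Since $c^{-2s}j$ satisfies \eqref{S} and $\|f\|$ does not, we get $\kappa=0$. By uniqueness of the triple, $c^{-2}A=c^{-2s}A$ and $\nu(c\,\cdot)=c^{-2s}\nu$, and both $A$ and $\nu$ are invariant under $O(d)$. So $A$ is scalar, and it vanishes unless $s=1$. Also $\nu$ is a multiple of $|z|^{-d-2s}\mathrm dz$, and by integrability it vanishes unless $0<s<1$.
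\end{proof}

We turn to kinetic equations. Formula \eqref{LK} extends $j$ to all probability densities with finite second moment, with values in $(-\infty,\infty]$. The second term is read as $4\|A^{1/2}\nabla\sqrt f\|_{L^2}^2$, the third as $\int D_z(f)\,\nu(\mathrm dz)$ with the relative entropy $D_z(f)$ of $f$ with respect to $\tau_zf$, and terms with zero coefficient are omitted. We use two standard properties of these terms. They are lower semicontinuous under weak convergence with bounded second moments. They do not increase under convolution with a probability density.

Let $M_f$ be the Maxwellian with the same mean and energy as $f$. We consider space-homogeneous equations with the following property.
\begin{itemize}
\item[(E)] There is an $N>d+2$ such that every probability density $f_0\in\jb x^{-N}\cA_+$ is the initial value of a global solution $f(t)$ that has bounded second moments and converges weakly to $M_{f_0}$ as $t\to\infty$.
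\end{itemize}
In dimension three, (E) is known for the Landau--Coulomb equation \cite{CDH} and for the hard-sphere Boltzmann equation; see \cite{Vil} for the latter.

\begin{theorem}\label{ThmKin}
Let $j$ satisfy condition \textup{(i)} of Theorem \ref{ThmLK}, and extend it as above. Consider an equation with property \textup{(E)}. If $j(f(t))\le j(f_0)$ for all solutions in \textup{(E)} and all $t\ge0$, then $j=\kappa h+c\,i$ with constants $\kappa,c\ge0$.
\end{theorem}

\begin{proof}
By lower semicontinuity, $j(M_{f_0})\le j(f_0)<\infty$ for every $f_0$ in (E). For a Maxwellian $M$, the relative entropy $D_z(M)$ is a positive multiple of $|z|^2$. Hence $\int|z|^2\dd\nu<\infty$.

Let $f$ be a probability density with Gaussian decay, and let $g\in\jb x^{-N}\cA_+$ with $\|g\|=1$. Then $f*g_\varepsilon\in\jb x^{-N}\cA_+$, so that $j(M_{f*g_\varepsilon})\le j(f*g_\varepsilon)\le j(f)$. Letting $\varepsilon\to0$, we obtain
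\begin{equation}\label{min}
j(M_f)\le j(f).
\end{equation}

Let $\gamma$ be the standard Gaussian, and fix $0\le\psi\in C_c^\infty$, $\psi\not\equiv0$. For small $|t|$, the function $f_t=\gamma+t\Delta^2\psi=\gamma(1+tu)$, with $u=\Delta^2\psi/\gamma$, is a positive probability density. It has the same mean and covariance as $\gamma$. The first variations at $\gamma$ of the first two terms of \eqref{LK} are quadratic polynomials. They are therefore orthogonal to $\Delta^2\psi$. For the third term,
\[
D_z(f_t)=\frac{|z|^2}2+\int(f_t-\tau_{-z}f_t)\log(1+tu)\dd x,
\]
and hence
\[
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}D_z(f_t)=\int\big(1-e^{x\cdot z-|z|^2/2}\big)\Delta^2\psi\dd x=-|z|^4\int e^{x\cdot z-|z|^2/2}\,\psi\dd x<0 .
\]
The Hessian of $\log f_t$ is bounded, so $0\le D_z(f_t)\le C|z|^2$ on a fixed interval of $t$. As $D_z(f_t)$ is convex in $t$, its difference quotients at $0$ are $O(|z|^2)$. We may thus differentiate under the $\nu$-integral. If $\nu\ne0$, then $j(f_t)<j(\gamma)$ for small $t>0$, which contradicts \eqref{min}. So $\nu=0$.

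For the Gaussian with covariance $\Sigma$, the value of $j$ is now
\[
\mathrm{const}-\frac\kappa2\log\det\Sigma+\operatorname{tr}(A\Sigma^{-1}).
\]
By \eqref{min}, this is minimal at $\Sigma=\mathrm{Id}$ under the constraint $\operatorname{tr}\Sigma=d$. Thus $\operatorname{tr}(AS)=0$ for all symmetric $S$ of trace zero, and $A$ is scalar.
\end{proof}

\begin{remark}
For smooth, sufficiently decaying solutions of the Landau--Coulomb and hard-sphere equations, the converse holds by the $H$-theorem and \cite{GS1,ISV}. For $0<s<1$ we have $i_s(M_{f_0})=\infty$. So $i_s(f(t))\to\infty$ along every solution in (E), although $i_s(f_0)$ is finite.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{Riesz}}
The map $\Lambda$ extends to a $\mathbb Q$-linear map on the vector space $V=\cD-\cD$. We have $V=\cA$ in setting (I), and $V=\bigcup_{N>d}\jb x^{-N}\cA$ in setting (II). For $0\le v\in V$ there is a $g\in\cD$ with $v+\varepsilon g\in\cD$ for all $\varepsilon>0$. Letting $\varepsilon\to0$ through the rationals, we get $\Lambda(v)\ge0$. Thus $\Lambda$ is monotone, and therefore $\R$-linear.

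In setting (I), the claim follows from the density of $\cA$ and the Riesz representation theorem.

In setting (II), the restriction of $\Lambda$ to $C_c^\infty$ is a nonnegative distribution, and hence a Radon measure $m\ge0$. Let $f\in\jb x^{-N}\cA_+$ and $d<N'<N$. Let $\chi_R\uparrow1$ be smooth cut-off functions that equal $1$ on $\{|x|\le R\}$. Then
\[
0\le f(1-\chi_R)\le CR^{N'-N}\jb x^{-N'}.
\]
Hence $\Lambda(f)=\lim_{R\to\infty}\Lambda(f\chi_R)=\int f\dd m$. Uniqueness holds because $C_c^\infty\subset V$. \qed

\end{document}
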